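\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\EPT}{\mathcal{EPT}_{Y\to X}^{(s,r)}}
\newcommand{\PT}{\mathcal{PT}_{Y\to X}^{(s,r)}}

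\allowdisplaybreaks

\title{A Criterion for the Convergence of Discrete-Time to Continuous-Time Transfer Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Transfer entropy (TE) measures how much the history of a source process helps to predict a destination process. Cooper and Edgar obtained continuous time TE with finite history windows as a limit of discrete time TE, assuming a projectivity condition and a uniform bound on divergences. We dispense with both assumptions for Polish-valued processes that are continuous in probability. Continuous time TE is defined through partitions, and all limits are required to be stable under vanishing changes of the windows. We show that discrete time TE converges to it for every source, outside a thin (in particular, Lebesgue null) set of window lengths, if and only if a sampling defect of the destination alone vanishes for all but countably many window lengths. A finite defect gives a sharp bound on the asymptotic error. Where the defect vanishes and the limit is finite, the discrete log-likelihood ratios converge in $L_1$, which constructs the pathwise TE. The criterion holds for every destination whose law has finite divergence from that of a Markov process. For counting processes with intensity in $L\log L$, and for Brownian motion with a square-integrable drift, we identify the limit with the Girsanov expression, and we show that $L\log L$ cannot be weakened to any moment of smaller order.
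\end{abstract}

\section{Introduction}\label{intro}

Directed dependence between time series is often measured by Schreiber's transfer entropy \cite{schreiber}, abbreviated ``TE''. The definition is made in discrete time, while spike trains, prices and many other data come from processes that run in continuous time. In practice one samples the processes, fixes history windows of length $s$ for the destination $X$ and $r$ for the source $Y$, and adds up the TE of the individual steps. It is then important to know whether the result approaches a quantity attached to the processes themselves as the sampling is refined.

Spinney, Prokopenko and Lizier \cite{spl} proposed such a quantity, the expectation of a pathwise log-likelihood ratio, and described it as the limit of discrete time TE where that limit exists. The corresponding limit for individual paths appears, explicitly as a heuristic, in \cite{sl}. Cooper and Edgar \cite[Theorem 2]{ce} gave a limit theorem for the expected pathwise transfer entropy (EPT) over a Polish state space. They assume that certain products of conditional laws form projective systems and that the divergences between these products are bounded almost surely, uniformly in the step. The other results that we know concern unlimited histories. Weissman, Kim and Permuter \cite{wkp} define directed information through partitions of unsampled paths, and Newton \cite{newton} computes a strictly causal version for Gaussian diffusions. Sampling limits are known for the Granger causality of linear autoregressions \cite{bs} and for the mutual information of Gaussian channels \cite{liuhan,hanshamai}. It is also well known that sampling can create causality which is absent in continuous time \cite{comte}.

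In this paper we determine the destinations for which the limit theorem holds against every source. Our only standing assumption is continuity in probability; the mutual information between $X$ and $Y$ may be infinite. Under this assumption the projectivity required in \cite{ce} forces every discrete time TE to vanish (Observation \ref{degenerate}), so in Section \ref{EPT_sec} we define the EPT through partitions instead. In Section \ref{limit_sec} we introduce the \emph{sampling defect} $D(s)$, which measures the predictive information that $X$ loses when its own history is sampled. Our main result, Theorem \ref{main}, shows that where $D(s)$ is finite, the EPT exists outside a thin set of windows and discrete time TE is asymptotically within $D(s)$ of it. This bound is attained. If $D(s)=0$ and the EPT is finite, the log-likelihood ratios themselves converge in $L_1$. Theorem \ref{criterion} is the resulting necessary and sufficient condition.

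The difficulty is that sliding windows do not form a filtration. The sums of TE are neither telescoping nor monotone under refinement, and the likelihood ratios need not be martingales. We compare different samplings at the cost of a small change in the windows, and we prove a form of Pinsker's inequality for conditioning that is only close to a filtration.

In Section \ref{memory_sec} we verify the criterion whenever the law of $X$ has finite divergence from a Markov law. No condition on the coupling with $Y$ is needed. In Section \ref{jump_sec} we recover the Radon--Nikodym formula of \cite{spl} for counting processes, together with its Brownian counterpart, and show that our moment condition on the intensity is optimal. We close with two open questions.

\section{Transfer Entropy of Sampled Processes}\label{discrete_sec}

Throughout, $X=\{X_t\}_{t\in\R}$ and $Y=\{Y_t\}_{t\in\R}$ are defined on a complete probability space, take values in Polish spaces (not necessarily the same one), and are continuous in probability. A \emph{source} is any such process $Y$. Processes given on a compact interval are extended to be constant outside it. We measure TE on a fixed interval, and choose the origin of time so that this interval is $[0,T]$.

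\begin{Notation}
For $G\subset\R$ let $X^G[a,b]=\sigma(X_u:u\in G\cap[a,b])$, let $X[a,b]=X^{\R}[a,b]$, and similarly for $Y$. All $\sigma$-algebras include the null sets. By continuity in probability each of these $\sigma$-algebras is generated by countably many coordinates, hence by one Polish-valued random variable. We use random variables and the $\sigma$-algebras they generate interchangeably.
\end{Notation}

For Polish-valued $U,V,W$, the conditional mutual information is
\[
I(U;V\mid W)=\E\,KL\big(\PP_{U\mid V,W}\,\big\|\,\PP_{U\mid W}\big)\in[0,\infty].
\]
When it is finite, the information density
\[
\iota(U;V\mid W)=\log\frac{d\PP_{U\mid V,W}}{d\PP_{U\mid W}}(U)
\]
is integrable, has mean $I(U;V\mid W)$, and satisfies $\E e^{-\iota}\le1$. We use the following standard facts \cite{pinsker,wyner}. Both $I$ and $\iota$ depend only on the generated $\sigma$-algebras and are symmetric in their first two arguments. The chain rule
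\[
I(\cN;\cB\vee\cC\mid\cA)=I(\cN;\cB\mid\cA)+I(\cN;\cC\mid\cA\vee\cB)
\]
always holds, and it holds almost surely for $\iota$ when its left side is finite. The quantity $I(\cN;\cB\mid\cA)$ is the supremum of $I(\cN;B\mid\cA)$ over finite-valued $\cB$-measurable $B$, and it is continuous along increasing sequences of $\cN$ and $\cB$. A consequence of the chain rule that we need repeatedly is
\begin{equation}\label{mono}
I(\cN;\cB\mid\cA)\le I(\cN;\cB'\mid\cA')
\quad\text{if }\cA'\subset\cA\text{ and }\cA\vee\cB\subset\cB'.
\end{equation}

\begin{definition}\label{disc_def}
A \emph{grid} is a locally finite set $G\subset\R$ that contains $0$ and is unbounded in both directions. Its mesh $|G|$ is the supremum of its gaps, and its \emph{steps} are the pairs $(t,t')$ of consecutive points of $G\cap[0,T]$. For $s,r>0$, the \emph{discrete time TE} from $Y$ to $X$ on $G$ is
\[
S_G(s,r)=\sum_{(t,t')}I\big(X_{t'};Y^G[t-r,t]\bigm|X^G[t-s,t]\big).
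\]
If it is finite, $Z_G(s,r)$ denotes the same sum with $\iota$ in place of $I$.
\end{definition}

For the comb $G=h\Z$ this is the sum of Schreiber's transfer entropies considered in \cite[Theorem 2]{ce}, with $k=\lfloor s/h\rfloor$, $l=\lfloor r/h\rfloor$ and the comb anchored at the left end of the interval. We fix a family $\cG$ of grids containing grids of arbitrarily small mesh, and limits over grids are taken within $\cG$. The two main choices are all combs and all grids.

\section{Pathwise and expected pathwise transfer entropy via partitions}\label{EPT_sec}

The path measures of \cite{ce} are obtained as follows. For each $\omega$ and $h$, one multiplies together the conditional laws of the variables $X_t$, $t\in h\Z\cap(0,T]$, given their sampled histories, all evaluated at $\omega$. These product measures are required to be projective under the refinements $h\mapsto h/m$.

\begin{Observation}\label{degenerate}
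If $X$ is continuous in probability and these product measures are projective, then $S_{h\Z}(s,r)=0$ for all $h$, $r$ and $Y$.
\end{Observation}
\begin{proof}
Fix $t\in h\Z\cap(0,T]$ and let $\cA_m=X^{(h/m)\Z}[t-h/m-s,\,t-h/m]$. Equality of the marginals at $t$ gives $\E[f(X_t)\mid\cA_1]=\E[f(X_t)\mid\cA_m]$ for bounded continuous $f$. In $L_2$, the right side is within $\|f(X_t)-f(X_{t-h/m})\|_2$ of $f(X_t)$. Letting $m\to\infty$ shows that $X_t$ is $\cA_1$-measurable, so the step ending at $t$ contributes zero.
\end{proof}

A nontrivial theory for such processes therefore needs another construction. For a partition $\pi$ of $[0,T]$, with mesh $|\pi|$ and steps $(t,t')$, let
\[
S_\pi(s,r)=\sum_{(t,t')}I\big(X[t,t'];Y[t-r,t]\bigm|X[t-s,t]\big).
\]
If this is finite, let $Z_\pi(s,r)$ be the same sum with $\iota$ in place of $I$. No sampling is involved here: $Z_\pi$ is the logarithm of a product of Radon--Nikodym derivatives between conditional laws of whole path segments.

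\begin{definition}\label{EPT_def}
The \emph{fine limit at} $(s,r)$ is the joint limit in which the mesh tends to $0$ and $(s',r')$ tends to $(s,r)$, the value $(s',r')=(s,r)$ being allowed. The \emph{expected pathwise transfer entropy} $\EPT$ is the fine limit of $S_\pi(s',r')$ in $[0,\infty]$, if it exists. The \emph{pathwise transfer entropy} $\PT$ is the fine limit of $Z_\pi(s',r')$ in $L_1$, if it exists.
\end{definition}

For combs, convergence in the fine limit means convergence for every choice of history lengths with $kh\to s$ and $lh\to r$, whatever the rounding rule.

The use of partitions follows \cite{wkp}, and the use of the strict past of the source follows \cite{newton}. A similar definition is suggested in the conclusion of \cite{ce}, but there the source is observed up to $t'$. That variant cannot in general be the limit of discrete time TE. If $Y=X$ is a Poisson process and $r<s$, it is infinite, while $S_G(s,r)=0$.

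\begin{Notation}
To treat both kinds of sums at once, call a grid in $\cG$ or a partition of $[0,T]$ a \emph{scheme}. For a partition we set $G=\R$. Given a scheme $\Pi$ and a step $(t,t')$, write
\[
\cN_t=X^G[t,t'],\qquad \cX_t^s=X^G[t-s,t],\qquad \cY_t^r=Y^G[t-r,t].
\]
Thus $S_\Pi(s,r)=\sum_tI(\cN_t;\cY_t^r\mid\cX_t^s)$. For $0\le\sigma\le s$ put
\begin{align}
M_\Pi(\sigma,s)&=\sum_t I(\cN_t;\cX_t^s\mid\cX_t^\sigma),\notag\\
K_\Pi(\sigma;s,r)&=\sum_t I(\cN_t;\cX_t^s\vee\cY_t^r\mid\cX_t^\sigma)=M_\Pi(\sigma,s)+S_\Pi(s,r).\label{K}
\end{align}
\end{Notation}

By the chain rule, $M_\Pi$ is additive over adjacent intervals of window lengths. By (\ref{mono}), $K_\Pi$ is nonincreasing in $\sigma$ and nondecreasing in $s$ and $r$. For a constant source, $K_\Pi=M_\Pi$.

\section{Passing from discrete time TE to continuous time TE}\label{limit_sec}

We begin with three lemmas. The first two compare different schemes, and the third turns bounds on expectations into bounds in $L_1$. We then define the sampling defect and prove the main result.

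Say that $\cA_n$ \emph{exhausts} $\cA$ if $\cA_n\subset\cA$ and, for each $A\in\cA$, there are $A_n\in\cA_n$ with $\PP(A\triangle A_n)\to0$. The sequence need not be increasing. The events that can be approximated in this way always form a $\sigma$-algebra. Hence, by continuity in probability, $X^{G_n}[a_n,b_n]$ exhausts $X[a,b]$ whenever $a<b$, $a\le a_n\to a$, $b\ge b_n\to b$, and the gaps of $G_n$ tend to $0$ uniformly (we allow $G_n=\R$). The same is true for $Y$ and for joins. For a finite-valued $B$, write $p(B\mid\cA)$ for $\PP(B=b\mid\cA)$ evaluated at $b=B$, so that
\[
\iota(\cN;B\mid\cA)=\log p(B\mid\cA\vee\cN)-\log p(B\mid\cA).
\]

\begin{lemma}\label{approx}
Suppose $\cA_n$ exhausts $\cA$, and $B_n\to B$ in probability, where $B_n$ and $B$ take values in one finite set. Then $\log p(B_n\mid\cA_n)\to\log p(B\mid\cA)$ in $L_1$. In particular, the conditional entropies satisfy $H(B_n\mid\cA_n)\to H(B\mid\cA)$.
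\end{lemma}
\begin{proof}
Every integrable $\cA$-measurable $g$ is an $L_1$ limit of $\cA_n$-measurable variables, so $\E[g\mid\cA_n]\to g$ in $L_1$. It follows that $\PP(B_n=b\mid\cA_n)\to\PP(B=b\mid\cA)$ in $L_1$ for each $b$. Since $p(B\mid\cA)>0$ almost surely, the logarithms converge in probability. If the finite set has $m$ elements, then $\PP(p(B_n\mid\cA_n)\le x)\le mx$, so the logarithms are uniformly integrable.
\end{proof}

\begin{lemma}\label{compare}
Suppose $0<\eps<\sigma\le s$, $r>0$, and $\pi$ is a partition with $|\pi|<\eps$. For every sequence of schemes $\Pi_n$ with mesh tending to $0$,
\[
K_\pi(\sigma;s,r)\le\liminf_{n\to\infty}K_{\Pi_n}(\sigma-\eps;s+\eps,r+\eps).
\]
\end{lemma}
\begin{proof}
Fix a step $(u,v)$ of $\pi$, and let $u_n,v_n$ be the largest points of $\Pi_n$ that do not exceed $u,v$, respectively. Let $B$ be finite-valued and measurable for $X[u-s,u]\vee Y[u-r,u]$. By exhaustion there are variables $B_n\to B$ in probability, with values in the same finite set, that are measurable for $X^{G_n}[u-s,u_n]\vee Y^{G_n}[u-r,u_n]$. For points $t\in[u_n,v_n]$ of $\Pi_n$, put $\cA_t=X^{G_n}[u-\sigma,t]$. These histories have a common left endpoint. Hence the following sum telescopes, and Lemma \ref{approx} gives
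\begin{equation}\label{telescope}
\begin{aligned}
\sum_{u_n\le t<v_n}\iota(\cN_t;B_n\mid\cA_t)
&=\log p(B_n\mid\cA_{v_n})-\log p(B_n\mid\cA_{u_n})\\
&\longrightarrow\iota\big(X[u,v];B\bigm|X[u-\sigma,u]\big)\quad\text{in }L_1.
\end{aligned}
\end{equation}
For large $n$, every $t$ in the sum satisfies $|t-u|<\eps$, and therefore
\begin{equation}\label{inclusions}
\cX_t^{\sigma-\eps}\subset\cA_t\subset\cX_t^{\sigma+\eps},
\qquad
B_n\text{ is }\big(\cX_t^{s+\eps}\vee\cY_t^{r+\eps}\big)\text{-measurable}.
\end{equation}
By (\ref{mono}), the mean of each summand in (\ref{telescope}) is at most the corresponding term of $K_{\Pi_n}(\sigma-\eps;s+\eps,r+\eps)$. Each step of $\Pi_n$ begins in exactly one of the intervals $[u_n,v_n)$. Sum over $(u,v)$, let $n\to\infty$, and take the supremum over the choices of $B$.
\end{proof}

For a single information density, the bound $\E|\iota|\le I+\sqrt{2I}$ is due to Pinsker \cite{pinsker} and Barron \cite{barron}. The next lemma is a version for sums that need not be information densities themselves. Its constants do not depend on the number of terms.

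\begin{lemma}\label{pinsker_lem}
Suppose $\cF_1\subset\dots\subset\cF_{m+1}$, and suppose $\cN_i\subset\cF_{i+1}$ and $\cA_i\subset\cB_i\subset\cF_i$ for $1\le i\le m$, all of these being generated by Polish-valued variables. If
\[
\sum_iI(\cN_i;\cB_i\mid\cA_i)\le\eta<\infty
\quad\text{and}\quad
\sum_iI(\cN_i;\cF_i\mid\cB_i)\le\kappa<\infty,
\]
then
\[
\E\Big|\sum_i\iota(\cN_i;\cB_i\mid\cA_i)\Big|\le\psi_\kappa(\eta):=3\eta+\sqrt{3\eta}+\sqrt{12\kappa\eta}.
\]
\end{lemma}
\begin{proof}
Let $g(x)=x+e^{-x}-1$ and $f(x)=\max(-1,\min(x,1))$. Then $f^2\le3g$ and $|x-f(x)|\le g(x)$. Put $\ell_i=\iota(\cN_i;\cB_i\mid\cA_i)$ and $f_i=f(\ell_i)$. Since $\E e^{-\ell_i}\le1$, we have $\E g(\ell_i)\le\E\ell_i$, so
\begin{equation}\label{truncate}
\sum_i\E f_i^2\le3\eta,\qquad\sum_i\E|\ell_i-f_i|\le\eta.
\end{equation}
The variable $\E[\ell_i\mid\cB_i]$ is a divergence and hence nonnegative. Thus (\ref{truncate}) gives
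\begin{equation}\label{part1}
\sum_i\E\big|\E[f_i\mid\cB_i]\big|\le2\eta.
\end{equation}
As $f_i$ is $\cF_{i+1}$-measurable, the variables $f_i-\E[f_i\mid\cF_i]$ are orthogonal, and
\begin{equation}\label{part2}
\E\Big|\sum_i\big(f_i-\E[f_i\mid\cF_i]\big)\Big|\le\sqrt{3\eta}.
\end{equation}
For probability measures $p,q$ and bounded $\varphi$, the Cauchy--Schwarz inequality and the standard bound $\int(\sqrt{dp}-\sqrt{dq})^2\le KL(p\|q)$ give
\[
\Big|\int\varphi\,d(p-q)\Big|\le KL(p\|q)^{1/2}\Big(2\int\varphi^2\,d(p+q)\Big)^{1/2}.
\]
Apply this to the conditional laws of $\cN_i$ given $\cF_i$ and given $\cB_i$, noting that $f_i$ is a function of $\cN_i$ and $\cB_i$. Using Cauchy--Schwarz again, now over $i$ and $\omega$, we obtain
\begin{equation}\label{part3}
\sum_i\E\big|\E[f_i\mid\cF_i]-\E[f_i\mid\cB_i]\big|\le\Big(4\kappa\sum_i\E f_i^2\Big)^{1/2}\le\sqrt{12\kappa\eta}.
\end{equation}
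Add (\ref{part1}), (\ref{part2}), (\ref{part3}) and the second bound in (\ref{truncate}).
\end{proof}

\begin{definition}
For a grid $G$ and $0<\sigma\le s$ let
\[
D_G(\sigma,s)=\sum_{(t,t')}I\big(X_{t'};X[t-s,t]\bigm|X^G[t-\sigma,t]\big).
\]
The \emph{sampling defect} of $X$ at $s>0$ is
\[
D(s)=\lim_{\eps\downarrow0}\ \limsup_{|G|\to0}D_G(s-\eps,s+\eps)\in[0,\infty].
\]
\end{definition}

The limit in $\eps$ is monotone by (\ref{mono}). Note that $D$ does not involve the source.

\begin{definition}
A set of windows $(s,r)\in(0,\infty)^2$ is \emph{thin} if it lies in a Borel set that meets every line of positive slope in at most countably many points.
\end{definition}

Thin sets are Lebesgue null by Fubini's Theorem. Vertical lines are thin, and so are countable unions of thin sets. If a function with values in $[0,\infty]$ is nondecreasing in both $s$ and $r$, then its discontinuities form a thin set. Indeed, it is continuous at a point as soon as its restriction to a line of positive slope through that point is continuous there, and this restriction is monotone.

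\begin{theorem}\label{main}
Suppose $X$ and $Y$ are Polish-valued and continuous in probability. All limits below are fine limits at $(s,r)$.
\begin{itemize}
\item[1.] The windows $(s,r)$ such that $D(s)<\infty$ but $\EPT$ does not exist form a thin set.
\item[2.] If $D(s)<\infty$ and $\EPT$ exists in $[0,\infty]$, then
\begin{align*}
\EPT-D(s)&\le\liminf S_G(s',r')\\
&\le\limsup S_G(s',r')\le\EPT+D(s).
\end{align*}
\item[3.] Let $0<r<s$, and take the source $Y_t=(X_{t-q})_{q\in\mathbb Q\cap[0,s-r]}$. Then $S_\pi(s,r)=0$ for every partition $\pi$, while $\limsup S_G(s',r')=D(s)$. For all but countably many $s$ with $D(s)<\infty$, this source has $\EPT=0$ and so attains the upper bound in part 2.
\item[4.] If $D(s)=0$ and $\EPT$ exists and is finite, then $\PT$ exists, has mean $\EPT$, and
\[
Z_G(s',r')\longrightarrow\PT\quad\text{in }L_1.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textit{(Proof of 1.)} Let $\overline M$ and $\overline K$ denote the upper limits of $M_\pi$ and $K_\pi$ over partitions as $|\pi|\to0$, with the windows fixed. Put
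\[
\mu(s)=\lim_{\eps\downarrow0}\overline M(s-\eps,s+\eps).
\]
Apply Lemma \ref{compare} to a constant source and a sequence of grids. Since $M_G\le D_G$, we get
\begin{equation}\label{muD}
\mu(s)\le D(s).
\end{equation}
Suppose $D(s_0)<\infty$. Then there are $0<a<s_0<b$ with $\overline M(a,b)<\infty$. If $s_1,\dots,s_m$ are distinct points of $(a,b)$ and $\eps$ is small, then Lemma \ref{compare} and the additivity of $M_\pi$ give
\[
\sum_j\mu(s_j)\le\sum_j\liminf_{|\pi|\to0}M_\pi(s_j-2\eps,s_j+2\eps)\le\overline M(a,b).
\]
Hence $\mu$ vanishes at all but countably many points of $(a,b)$.

Choose $\sigma\in(a,s_0)$ with $\mu(\sigma)=0$, and let $F(s,r)=\overline K(\sigma;s,r)$ on $(\sigma,b)\times(0,\infty)$. This function is nondecreasing in both variables. If $s''>s$ and $r''>r$, then for small $\eps$ Lemma \ref{compare} gives
\[
F(s,r)\le\liminf_{|\pi|\to0}K_\pi(\sigma;s'',r'')+\overline M(\sigma-\eps,\sigma).
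\]
The last term tends to $0$ with $\eps$, so it may be dropped. By the monotonicity of $K_\pi$, the lower and upper fine limits of $K_\pi(\sigma;s',r')$ at $(s,r)$ therefore lie between $F(s-\eps,r-\eps)$ and $F(s+\eps,r+\eps)$, for every small $\eps>0$. So the fine limit exists wherever $F$ is continuous, that is, outside a thin set.

The same argument with a constant source shows that $M_\pi(\sigma,s')$ has a fine limit for all but countably many $s\in(\sigma,b)$. This limit is at most $\overline M(a,b)<\infty$, so we may subtract it in (\ref{K}). Thus $\EPT$ exists outside a thin subset of $(\sigma,b)\times(0,\infty)$. Countably many of the open intervals $(\sigma,b)$ cover $\{D<\infty\}$, which proves part 1. We have also shown that $\mu(s)=0$ for all but countably many $s$ with $D(s)<\infty$.

\textit{(Proof of 2.)} Given a grid $G$, let $\pi=(G\cap[0,T])\cup\{T\}$. By (\ref{mono}) and the chain rule,
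\begin{align*}
S_G(s',r')&\le\sum_{(t,t')}I\big(X_{t'};X[t-s',t]\vee Y[t-r',t]\bigm|X^G[t-s',t]\big)\\
&\le D_G(s',s')+S_\pi(s',r').
\end{align*}
Since $D_G(s',s')\le D_G(s-\eps,s+\eps)$ when $|s'-s|\le\eps$, the upper bound follows.

For the lower bound, let $|G_n|\to0$ and $(s_n,r_n)\to(s,r)$. For small $\eps$ and any partition with $|\pi|<\eps$, Lemma \ref{compare} and monotonicity give
\begin{align*}
S_\pi(s-2\eps,r-2\eps)&=K_\pi(s-2\eps;s-2\eps,r-2\eps)\\
&\le\liminf_nK_{G_n}(s-3\eps;s_n,r_n)\\
&\le\liminf_nS_{G_n}(s_n,r_n)+\limsup_{|G|\to0}D_G(s-3\eps,s+3\eps).
\end{align*}
As $\eps\downarrow0$, the left side tends to $\EPT$ and the last term tends to $D(s)$.

\textit{(Proof of 3.)} Let $c=s-r$. The process $Y$ takes values in a countable product of Polish spaces, is continuous in probability, and has $\sigma(Y_t)=X[t-c,t]$. Hence $Y[t-r',t]=X[t-r'-c,t]$, and $S_\pi(s,r)=0$. If $|s'-s|\le\eps$ and $|r'-r|\le\eps$, then (\ref{mono}) gives
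\[
S_\pi(s',r')\le M_\pi(s-\eps,s+\eps),\qquad S_G(s',r')\le D_G(s-\eps,s+\eps).
\]
The first inequality shows that $\EPT=0$ whenever $\mu(s)=0$. The second shows that $\limsup S_G(s',r')\le D(s)$. Conversely, if $|G|\le\min(c,\eps)$ and $t\in G$, then $Y^G[t-r-2\eps,t]$ contains $X[t-s-\eps,t]$. Therefore $S_G(s-\eps,r+2\eps)\ge D_G(s-\eps,s+\eps)$, which gives the reverse inequality.

\textit{(Proof of 4.)} Let $\Pi_n$ be a sequence of schemes with mesh tending to $0$, possibly mixing grids and partitions, and let $(s_n,r_n)\to(s,r)$. By part 2, $S_{\Pi_n}(s_n,r_n)\to\EPT$. In particular $Z_n=Z_{\Pi_n}(s_n,r_n)$ is defined for large $n$. It suffices to show that $Z_n$ is Cauchy in $L_1$, since any two such sequences can be interlaced. By (\ref{muD}) and $D(s)=0$,
\[
\theta(\eps):=\limsup_nM_{\Pi_n}(s-\eps,s+\eps)\longrightarrow0\quad\text{as }\eps\downarrow0.
\]

We first arrange to use Lemma \ref{pinsker_lem}. The sums $S_\Pi(s',r')$ are bounded for all fine enough schemes and all $(s',r')$ near $(s,r)$. By (\ref{K}), we can therefore fix $\delta\in(0,s/2)$ and $\kappa<\infty$ such that
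\[
K_{\Pi_n}(s-2\delta;s+2\delta,r+2\delta)\le\kappa\quad\text{for large }n.
\]
Group the steps of $\Pi_n$ into $m=\lceil T/\delta\rceil$ blocks, according to the interval $[j\delta,(j+1)\delta)$ in which they begin. For the $j$th block use the filtration
\[
\cF_t=X^{G_n}[j\delta-s-\delta,t]\vee Y^{G_n}[j\delta-r-\delta,t].
\]
For each step $(t,t')$ of this block, $\cN_t\subset\cF_{t'}$ and
\[
\cX_t^{s+\delta}\vee\cY_t^{r+\delta}\subset\cF_t\subset\cX_t^{s+2\delta}\vee\cY_t^{r+2\delta}.
\]
Suppose that $\cC_t\subset\cB_t$ and $\cX_t^{s-\delta}\subset\cB_t\subset\cX_t^{s+\delta}\vee\cY_t^{r+\delta}$ for all steps. By (\ref{mono}), $\sum_tI(\cN_t;\cF_t\mid\cB_t)\le\kappa$ on each block. Lemma \ref{pinsker_lem}, applied block by block, gives
\begin{equation}\label{blocks}
\E\Big|\sum_t\iota(\cN_t;\cB_t\mid\cC_t)\Big|\le m\,\psi_\kappa\Big(\sum_tI(\cN_t;\cB_t\mid\cC_t)\Big).
\end{equation}
The numbers $m$ and $\kappa$ stay fixed from now on.

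Next we approximate $Z_n$ by a variable that does not depend on $n$. For small $\eps$ choose a partition $\pi$ with $|\pi|<\eps$. For each step $(u,v)$ of $\pi$ choose a finite-valued $Y[u-r+2\eps,u]$-measurable variable $B^u$, in such a way that the mean of
\[
V^\eps=\sum_{(u,v)}\iota\big(X[u,v];B^u\bigm|X[u-s+2\eps,u]\big)
\]
is within $\eps$ of $S_\pi(s-2\eps,r-2\eps)$. Then $\E V^\eps\to\EPT$ as $\eps\downarrow0$. Carry out the construction in the proof of Lemma \ref{compare} with the parameters $(s-2\eps;s-2\eps,r-2\eps)$. It attaches to each step of $\Pi_n$ a $\sigma$-algebra $\cA_t$ and a finite-valued variable, which we now call $B_t$. By (\ref{telescope}),
\[
V_n:=\sum_t\iota(\cN_t;B_t\mid\cA_t)\longrightarrow V^\eps\quad\text{in }L_1.
\]
By (\ref{inclusions}), for large $n$ we have $\cX_t^{s-3\eps}\subset\cA_t\subset\cX_t^{s_n}$, and $B_t$ is measurable for $\cH_t=\cX_t^{s_n}\vee\cY_t^{r_n}$. The sum $\sum_tI(\cN_t;\cH_t\mid\cA_t)$ is finite. Expanding $\sum_t\iota(\cN_t;\cH_t\mid\cA_t)$ by the chain rule in two ways gives $Z_n+Z_n'=V_n+Z_n''$, where
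\[
Z_n'=\sum_t\iota(\cN_t;\cX_t^{s_n}\mid\cA_t),\qquad
Z_n''=\sum_t\iota\big(\cN_t;\cH_t\bigm|\cA_t\vee\sigma(B_t)\big).
\]
We have $\limsup_n\E Z_n'\le\theta(3\eps)$. Taking expectations in the identity then gives
\[
\limsup_n\E Z_n''\le\eta_\eps:=\theta(3\eps)+\big|\EPT-\E V^\eps\big|.
\]
Both $Z_n'$ and $Z_n''$ have the form required in (\ref{blocks}). Consequently
\[
\limsup_n\E|Z_n-V^\eps|\le2m\,\psi_\kappa(\eta_\eps).
\]
The right side tends to $0$ with $\eps$, so $Z_n$ is Cauchy.
\end{proof}

\begin{theorem}\label{criterion}
Suppose $X$ is Polish-valued and continuous in probability, and $J\subset(0,\infty)$ is an interval. The following are equivalent.
\begin{itemize}
\item[1.] $D(s)=0$ for all but countably many $s\in J$.
\item[2.] For every source $Y$ there is a thin set outside which, for all $s\in J$ and $r>0$, $\EPT$ exists in $[0,\infty]$ and is the fine limit of $S_G(s',r')$.
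\end{itemize}
When they hold, the thin set can be chosen so that also $Z_G(s',r')\to\PT$ in $L_1$ at each remaining window where $\EPT<\infty$.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Discard the thin set in part 1 of Theorem \ref{main}, and the countably many vertical lines on which $D(s)\ne0$. Then apply parts 2 and 4.

$(\Leftarrow)$ For rational $c>0$, take the source $Y_t=(X_{t-q})_{q\in\mathbb Q\cap[0,c]}$. Its thin set meets the line $r=s-c$ in a countable set. At every other point of this line with $s\in J$ and $s>c$, part 3 of Theorem \ref{main} gives $D(s)=\lim S_G(s',r')=\EPT=0$. Now let $c$ vary.
\end{proof}

\section{Application: destinations of finite memory}\label{memory_sec}

We now give a sufficient condition that does not refer to sampling. Let
\[
\nu(s)=\overline M(0,s)=\limsup_{|\pi|\to0}\sum_{(t,t')}I\big(X[t,t'];X[t-s,t]\bigm|X_t\big).
\]
This nondecreasing function is a finite-window form of the active memory utilisation of Spinney and Lizier \cite{sl}. It vanishes if $X$ is Markov in its own filtration.

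\begin{theorem}\label{memory}
Suppose $X$ is Polish-valued and continuous in probability, $\cG$ is the family of all grids, and $w>0$.
\begin{itemize}
\item[1.] If $\nu(w)<\infty$, then $D(s)\le\nu(s+)-\nu(s-)$ for $0<s<w$.
\item[2.] If $P$ is the law of $X$ on $[-w,T]$ and $R$ is the law of any Markov process on $[-w,T]$ with the same state space, then $\nu(w)\le KL(P\|R)$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{(Proof of 1.)} Let $0<2\eps<\min(s,w-s)$. Fix a partition $\pi$ with $|\pi|<\eps$ and $M_\pi(0,s-2\eps)>\nu(s-2\eps)-\eps$. Let $G$ be a grid whose mesh is smaller than every step of $\pi$, and let $\rho$ be the partition $(G\cap[0,T])\cup\pi$. For $t\in\rho$ put
\[
\cC_t=X^G[t-s+\eps,t]\vee\sigma(X_t).
\]
A step $(t,t')$ of $G$ has at most one point $u$ of $\pi$ in its interior. If there is one, then $\cC_u\subset\cC_t\vee X[t,u]$, and the chain rule and (\ref{mono}) give
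\begin{align*}
I\big(X_{t'};X[t-s-\eps,t]\bigm|\cC_t\big)
&\le I\big(X[t,u];X[t-s-2\eps,t]\bigm|\cC_t\big)\\
&\quad+I\big(X[u,t'];X[u-s-2\eps,u]\bigm|\cC_u\big).
\end{align*}
The other steps are bounded directly by monotonicity. For fine $G$ the sum $M_\rho(0,s+2\eps)$ is finite, and summing over the steps of $\rho$ we obtain
\begin{equation}\label{split}
\begin{aligned}
D_G(s-\eps,s+\eps)&\le\sum_{(t,t')}I\big(X[t,t'];X[t-s-2\eps,t]\bigm|\cC_t\big)\\
&=M_\rho(0,s+2\eps)-\sum_{(t,t')}I\big(X[t,t'];\cC_t\bigm|X_t\big).
\end{aligned}
\end{equation}

We bound the last sum from below along a sequence $G=G_n$ with $|G_n|\to0$. Fix a step $(u,v)$ of $\pi$, and let $u=\tau_0<\dots<\tau_k=v$ be the points of $\rho$ in $[u,v]$. Let $B$ be finite-valued and $X[u-s+2\eps,u]$-measurable. Choose $X^{G_n}[u-s+2\eps,u]$-measurable variables $B_n\to B$ with values in the same finite set. For $0\le j<k$, the variables $B_n,X_{\tau_1},\dots,X_{\tau_j}$ are $\cC_{\tau_j}$-measurable. The term at $\tau_0$ is therefore at least
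\[
I(X_{\tau_1};B_n\mid X_u)\ge H(B_n\mid X_u)-H(B_n\mid X_{\tau_1}).
\]
By (\ref{mono}), the term at $\tau_j$, $j\ge1$, is at least $I(X_{\tau_{j+1}};B_n\mid X_{\tau_1},\dots,X_{\tau_j})$. These lower bounds add up to
\[
H(B_n\mid X_u)-H(B_n\mid X_{\tau_1},\dots,X_{\tau_k}),
\]
which tends to $I(X[u,v];B\mid X_u)$ by Lemma \ref{approx}. Sum over $(u,v)$ and take suprema over $B$. This shows that the lower limit of the last sum in (\ref{split}) is at least $M_\pi(0,s-2\eps)$. Hence
\[
\limsup_{|G|\to0}D_G(s-\eps,s+\eps)\le\nu(s+2\eps)-\nu(s-2\eps)+\eps,
\]
and we let $\eps\downarrow0$.

\textit{(Proof of 2.)} Let $\pi$ be a partition, and let $F\subset[-w,T]$ be a finite set containing $\pi$. By the chain rule for divergence and the Markov property of $R$,
\[
KL(P\|R)\ge\sum_{(t,t')}\E\,KL\big(P_{X^F[t,t']\mid X^F[-w,t]}\,\big\|\,R_{X^F[t,t']\mid X_t}\big).
\]
Among second arguments that depend only on $X_t$, each term is smallest for $P_{X^F[t,t']\mid X_t}$. So the right side is at least $\sum I(X^F[t,t'];X^F[-w,t]\mid X_t)$. Letting $F$ increase to a dense set gives $KL(P\|R)\ge M_\pi(0,w)$.
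\end{proof}

A monotone function has countably many jumps, so Theorems \ref{criterion} and \ref{memory} give the following.

\begin{corollary}\label{markov_cor}
Suppose $X$ is Polish-valued and continuous in probability, and its law on $[-w,T]$ is Markov or has finite divergence from a Markov law. Let $Y$ be any source. Then for all $(s,r)$ with $s<w$ outside a thin set, $\EPT$ exists and
\[
\lim_{|G|\to0}S_G(s,r)=\EPT
\]
along arbitrary grids. If the limit is finite, then $Z_G(s,r)\to\PT$ in $L_1$.
\end{corollary}

Cooper and Edgar ask for further processes that satisfy their boundedness conditions, and they mention thinning, superposition, lagging and convolution of compound Poisson processes \cite[Question 2]{ce}. When the destination is compound Poisson, Corollary \ref{markov_cor} gives the limit theorem for all such sources that are continuous in probability, with no bound to check. For the lagged processes that they study, the limit can be computed.

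\begin{Example}
Let $X$ be a L\'evy process with $X_t=0$ for $t\le0$, and let $Y_t=X_{t+\ell}$. Suppose $g=\ell-r>0$. By independence and stationarity of increments, a step of length $h<g$ contributes $I(X_h;X_g)$ to $S_\pi(s,r)$. For a Wiener process this equals $\frac12\log\frac g{g-h}$, so
\[
\EPT=\frac{T}{2(\ell-r)}.
\]
For a Poisson process of rate $\lambda$ it equals $\mathsf H(\lambda g)-\mathsf H(\lambda(g-h))$, where $\mathsf H(x)$ is the entropy of a Poisson variable $N_x$ of mean $x$. Since $\mathsf H'(x)=\E\log((N_x+1)/x)$,
\[
\EPT=\lambda T\,\E\log\frac{N_{\lambda(\ell-r)}+1}{\lambda(\ell-r)}.
\]
In both cases $D\equiv0$. Discrete time TE thus converges, in mean and pathwise in $L_1$, for every $s>0$ and $0<r<\ell$. The mutual information between the two paths on $[0,T]$ is infinite when $T>\ell$.
\end{Example}

The exceptional windows cannot be removed, even for a Markov destination and unperturbed windows.

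\begin{Example}\label{thin_ex}
Let $\xi$ be a uniform sign, $X_t=(t-2)^+\xi$, $Y_t=(1-t)^+\xi$, $T=3$ and $r=1$. The process $X$ is Markov. Only the step with $t\le2<t'$ can contribute. If $1/h=n$ is an integer, then $t=2$, all source samples in the window vanish, and $S_{h\Z}(s,1)=0$. If $1/h=n+\frac14$, then $t=2nh$, the window contains the time $nh<1$, and $S_{h\Z}(s,1)=\log2$.
\end{Example}

The defect can be finite and positive. It can also be infinite when the pair $(X,Y)$ is Gaussian and Markov.

\begin{Example}
Let $\cG$ be the family of combs. First let $X_t=\xi W_{t^+}$, where $W$ is a Wiener process and $\xi$ is independent and uniform on $\{1,2\}$. For $t>0$ the path on $[0,t]$ determines $\xi$, and $X$ is Markov given $\xi$. So for $T<\sigma\le s$,
\[
D_{h\Z}(\sigma,s)=H(\xi\mid X_h)-H(\xi\mid X^{h\Z}[0,T]).
\]
By scaling and Lemma \ref{approx}, $D(s)=H(\xi\mid\xi W_1)\in(0,\log2)$ for $s>T$.

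Now let $Y$ be a Wiener process started at time $-1$ and zero before, and let $X_t=\int_{-\infty}^tY_u\,du$. Every window $X[t-s,t]$ determines $(X_t,Y_t)$, so $\EPT=0$ for all $s,r$. Let $h<\min(s,1)$. Given both sampled histories, $X_{t+h}$ has variance $h^3/3$. Given $X_t$ and the path of $Y$ up to time $t-h$, the variable $Y_t$ has variance $h/4$. Hence, given only its own sampled history, $X_{t+h}$ has variance at least $h^3/3+h^3/4$. It follows that $S_{h\Z}(s,r)\ge\frac12\lfloor T/h\rfloor\log\frac74$, and $D\equiv\infty$ by Theorem \ref{main}.
\end{Example}

\section{Counting Processes and Diffusions}\label{jump_sec}

Here we show that Definition \ref{EPT_def} produces the expected Radon--Nikodym derivatives. Let $\{\cF_t\}$ be a filtration that satisfies the usual conditions and to which $X$ and $Y$ are adapted. We consider two cases on $[0,T]$.
\begin{itemize}
\item[(J)] $X-X_0$ is a counting process with predictable $\cF_t$-intensity $\lambda$. We put $\phi(x)=x\log x-x+1$ and
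\[
L(\gamma)=\int_0^T\log\gamma_t\,dX_t-\int_0^T(\gamma_t-1)\,dt.
\]
\item[(W)] $X_t=X_0+\int_0^t\lambda_u\,du+W_t$, where $\lambda$ is predictable and $W$ is an $\cF_t$-Wiener process in $\R^d$. We put $\phi(x)=|x|^2/2$ and
\[
L(\gamma)=\int_0^T\gamma_t\cdot dX_t-\frac12\int_0^T|\gamma_t|^2\,dt.
\]
\end{itemize}
Let $\cH_t^{s,r}=X[t-s,t]\vee Y[t-r,t]$, and define
\[
\alpha_t=\E\big[\lambda_t\bigm|X[t-s,t]\big],\qquad
\beta_t=\beta_t^{s,r}=\E\big[\lambda_t\bigm|\cH_t^{s,r}\big].
\]
Jointly measurable versions are obtained by taking measurable modifications of $X$ and $Y$ and conditioning, on $[0,T]\times\Omega$, on $t$ and the values at rational lags. These versions are adapted, so they agree $dt\otimes\PP$-a.e.\ with predictable processes. We use predictable versions of these and all similar processes.

\begin{theorem}\label{girsanov}
In case (J) or (W), suppose $\E\int_0^T\phi(\lambda_t)\,dt<\infty$. For all $(s,r)$ outside a thin set, and along arbitrary grids, $Z_G(s',r')$ converges in $L_1$ in the fine limit to
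\[
\PT=L(\beta)-L(\alpha),
\]
and $S_G(s',r')$ converges to
\[
\EPT=
\begin{cases}
\displaystyle\E\int_0^T\beta_t\log\frac{\beta_t}{\alpha_t}\,dt&\text{in case (J)},\\[3mm]
\displaystyle\frac12\,\E\int_0^T|\beta_t-\alpha_t|^2\,dt&\text{in case (W)}.
\end{cases}
\]
\end{theorem}

In case (J), the expression $L(\beta)-L(\alpha)$ is the one proposed in \cite{spl}; see also \cite[Theorem 3]{ce}. What is added here is the convergence.

\begin{proof}
We use the innovation theorem and Girsanov's formula in the following form (see \cite[Chapters 7, 18, 19]{ls} and \cite{leonard}). Let $0\le u<v\le T$, and let $\cA$ be countably generated up to null sets, with $\sigma(X_u)\subset\cA\subset\cF_u$. Given $\cA$, the law of $X$ on $[u,v]$ is absolutely continuous with respect to that of a unit rate Poisson process, respectively a Wiener process, started at $X_u$. Its log-density at $X$ is $L(\gamma)$ with the integrals restricted to $(u,v]$, where $\gamma_t=\E[\lambda_t\mid\cA\vee X[u,t]]$. The mean of this log-density is $\E\int_u^v\phi(\gamma_t)\,dt$.

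By Jensen's inequality and $\phi\ge0$, all the sums $M_\pi(0,s)$ and $S_\pi(s,r)$ are therefore at most $\E\int_0^T\phi(\lambda_t)\,dt$. Theorems \ref{criterion} and \ref{memory} show that, outside a thin set, $\EPT$ and $\PT$ exist and are the limits of $S_G$ and $Z_G$. It remains to identify them. The formula above gives
\[
Z_\pi(s,r)=L(\beta^\pi)-L(\alpha^\pi),\qquad
S_\pi(s,r)=\E\int_0^T\big(\phi(\beta_t^\pi)-\phi(\alpha_t^\pi)\big)\,dt.
\]
Here, for a step $(u,v)$ of $\pi$ and $u<t\le v$,
\[
\beta_t^\pi=\E[\lambda_t\mid\cH_t^\pi],\qquad\cH_t^\pi=X[u-s,t]\vee Y[u-r,u],
\]
and $\alpha^\pi$ is the same process for a constant source.

The function $\Phi(s,r)=\E\int_0^T\phi(\beta_t^{s,r})\,dt$ is bounded and nondecreasing in both variables, so it is continuous outside a thin set. Let $(s,r)$ be a point of continuity. For a.e.\ $t$, the backward martingale $\beta_t^{s+\eps,r+\eps}$ converges in $L_1$ as $\eps\downarrow0$ to a limit $\beta_t^+$ with $\E[\beta_t^+\mid\cH_t^{s,r}]=\beta_t$. Jensen's inequality gives
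\[
\Phi(s,r)\le\int_0^T\E\phi(\beta_t^+)\,dt\le\Phi(s+\eps,r+\eps).
\]
As $\phi$ is strictly convex, $\beta_t^+=\beta_t$ almost surely for a.e.\ $t$.

If $|\pi|<\eps$, then $\cH_t^\pi\subset\cH_t^{s+\eps,r+\eps}$, and so
\[
\|\beta_t^\pi-\beta_t\|_1\le\|\beta_t^{s+\eps,r+\eps}-\beta_t\|_1+\big\|\E[\beta_t\mid\cH_t^\pi]-\beta_t\big\|_1.
\]
The last term tends to $0$ with $|\pi|$, because $\cH_t^\pi$ contains $X[t-s,t]\vee Y[t-r,u]$, which exhausts $\cH_t^{s,r}$. Thus $\beta_t^\pi\to\beta_t$ in $L_1(\PP)$ for a.e.\ $t$. The bound $\phi(\beta_t^\pi)\le\E[\phi(\lambda_t)\mid\cH_t^\pi]$ gives uniform integrability. By dominated convergence in $t$, both $\beta^\pi\to\beta$ and $\phi(\beta^\pi)\to\phi(\beta)$ in $L_1(dt\otimes\PP)$.

We claim that $L(\beta^\pi)\to L(\beta)$ in probability. In case (W) we have $\beta^\pi\to\beta$ in $L_2(dt\otimes\PP)$, and the claim follows from It\^o's isometry and Cauchy--Schwarz. In case (J), any sequence of partitions with mesh tending to $0$ has a subsequence along which $\beta^\pi\to\beta$ a.e. The set on which this fails, or on which $\beta=0$, is predictable and null for $\lambda_t\,dt\,d\PP$. Almost surely it therefore contains none of the finitely many jump times of $X$, and the claim follows.

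The same argument applies to $\alpha^\pi$. Hence $\PT=L(\beta)-L(\alpha)$ and $\EPT=\E\int_0^T(\phi(\beta_t)-\phi(\alpha_t))\,dt$ outside a thin set. The stated forms follow from $\alpha_t=\E[\beta_t\mid X[t-s,t]]$.
\end{proof}

No moment condition of smaller order suffices in case (J).

\begin{theorem}\label{sharp}
Let $T=1$, and let $\Psi:[0,\infty)\to[0,\infty)$ satisfy $\Psi(x)=o(x\log x)$ as $x\to\infty$. There are a counting process $X$ started at time $-1$, whose intensity satisfies
\[
\E\int_{-1}^1\big(\lambda_t+\Psi(\lambda_t)\big)\,dt<\infty,
\]
and a real-valued continuous adapted source $Y$, such that for all $s>2$ and $r>0$,
\[
\EPT=0\qquad\text{and}\qquad\limsup_{h\downarrow0}S_{h\Z}(s,r)=\infty.
\]
\end{theorem}
\begin{proof}
For $j\ge1$ choose integers $m_j$ with $\log m_j\ge j2^j$ and $\Psi(m_j)\le j^{-3}m_j\log m_j$. Put $p_j=j/\log m_j\le2^{-j}$. Let $Q$ equal $j$ with probability $p_j$, and $0$ with the remaining probability. On $[-1,0]$ let $X$ be a unit rate Poisson process independent of $Q$. On the event $A=\{X_0=1\}$, let $\tau$ be its jump time and put
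\[
k_j=\big\lfloor m_j\{m_j\tau\}\big\rfloor\in\{0,\dots,m_j-1\},
\]
where braces denote the fractional part. Given $Q$ and $X[-1,0]$, continue $X$ on $(0,1]$ as a Poisson process with intensity
\[
\lambda_t=m_j\mathbf 1\{k_j<m_jt\le k_j+1\}\quad\text{on }A\cap\{Q=j\},\ j\ge1,
\]
and with intensity zero otherwise. The filtration is generated by $X$ and $Q$. Then $\int_{-1}^1\lambda_t\,dt\le2$, and
\[
\E\int_{-1}^1\Psi(\lambda_t)\,dt\le\Psi(1)+\Psi(0)+\sum_j\frac{p_j\Psi(m_j)}{m_j}\le\Psi(1)+\Psi(0)+\sum_jj^{-2}.
\]

Let $Y_t=\int_{-\infty}^{\min(t,0)}X_u\,du$. The whole source is a function of $X[-1,0]$. Hence $S_\pi(s',r')=0$ for $s'>2$, and $\EPT=0$.

Now take $G=m_j^{-1}\Z$. At each step the sampled history of $X$ is $X^G[-1,t]$, and that of $Y$ includes $Y_t=Y_0$. By the chain rule,
\[
S_G(s,r)\ge I\big(X^G[0,1];Y_0\bigm|X^G[-1,0]\big).
\]
The event $A$ belongs to $X^G[-1,0]$ and has probability $e^{-1}$. On $A$ we have $Y_0=-\tau$, which determines $k_j$. Given $X^G[-1,0]$, on $A$, the time $\tau$ is uniform in one cell of $G$, so $k_j$ is uniform on its $m_j$ values. With conditional probability at least $p_j(1-e^{-1})$, the cell numbered $k_j$ is the only cell of $(0,1]$ over which $X$ increases. Fano's inequality therefore gives
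\[
S_G(s,r)\ge e^{-1}\big((1-e^{-1})p_j\log m_j-\log2\big)=e^{-1}\big((1-e^{-1})j-\log2\big),
\]
which tends to infinity with $j$.
\end{proof}

\section{Conclusion}

Whether sampled TE approximates continuous time TE for all sources is a property of the destination, and the sampling defect decides it. Two problems remain. Example \ref{thin_ex} shows that exceptional windows occur in general, but it relies on information being released at a fixed time.

\begin{Question}
Suppose $(X,Y)$ is stationary and $X$ is Markov. Does $S_{h\Z}(s,r)$ converge in $[0,\infty]$ as $h\downarrow0$ for every fixed $s,r>0$?
\end{Question}

Theorem \ref{memory} gives a sufficient condition for the defect to vanish. For particular classes of processes one may hope for an explicit condition that is also necessary.

\begin{Question}
For a stationary Gaussian destination, can $D(s)$ be expressed in terms of the spectral density at high frequencies?
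\end{Question}

\end{document}
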